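# Predicting PCG Convergence from Early Iterations: Certified Bounds and Sharp Asymptotic Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction of preconditioned conjugate gradient (PCG) convergence from products with the preconditioned matrix is studied in exact arithmetic. For every symmetric positive definite matrix, $k$ iterations on $O(\sqrt k\log k)$ Gaussian vectors are shown to reveal, up to iteration $2k$, the convergence curve of an initial error spread evenly over the eigenvectors. The same data, or the Ritz values of one random run, yield an iteration bound that holds for all right-hand sides with prescribed probability. Matching impossibility results are proved for $n\to\infty$ eigenvalues filling $s$ fixed clusters. For fixed $k$, no method with $k$ rounds and $n^{1/3-\eta}$ products can tell whether PCG terminates by iteration $2k+s$. For such spectra and runs of length $n^{o(1)}$, the earliest fraction of the run at which a useful bound for tolerance $\epsilon$ can be guaranteed is $\ln n/(2\ln(1/\epsilon))$ with one run. It is half of that for arbitrary methods with $n^{o(1)}$ products. Past these thresholds, the new bounds are asymptotically optimal, including the leading constant.

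## 1 Introduction

We ask how many PCG iterations must be observed before the total iteration count can be predicted. The question arises for finite element systems $A\mathbf u=\mathbf f$ of order $n$ that discretize $-\nabla\cdot(\mathcal C\nabla u)=f$ with a high-contrast coefficient $\mathcal C$. These are commonly solved with the two-level overlapping additive Schwarz (2-OAS) preconditioner

$$M^{-1}=\Phi A_0^{-1}\Phi^T+\sum_i R_i^TA_i^{-1}R_i ,\tag{1}$$

where $R_i$ restricts to an overlapping subdomain, the columns of $\Phi$ span a coarse space, $A_i=R_iAR_i^T$ and $A_0=\Phi^TA\Phi$. Our theorems only require $A$ and $M$ to be symmetric positive definite (SPD). We write $B=M^{-1/2}AM^{-1/2}$ and assume exact arithmetic.

Alves, Heinlein and Hajibeygi [1] observed that coarse spaces with similar condition numbers can give very different iteration counts. Soliman, Cumaru and Heinlein [20] captured these differences with a multi-cluster bound $m_s$ that extends the one of Axelsson [2]. They also proposed to evaluate $m_s$ from early Ritz values. The result is often accurate, but it is not a bound: in one experiment it predicts 2,612 iterations where 6,766 are needed. This leaves open whether an early prediction can be guaranteed, and how early. Randomization is natural here, since the beginning of a single convergence history does not determine its continuation [11].

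In this work, we answer both questions for methods that access $B$ only through matrix-vector products.

1. For every SPD matrix, $k$ iterations on a small block of Gaussian vectors determine $\sum_i q(\lambda_i)^2$ to prescribed relative accuracy, simultaneously for all polynomials $q$ of degree $2k$ (Thm. 2). This saves iterations, although not total work.
2. One random run, or such a block, gives an enclosure of the spectrum and an iteration bound that hold with prescribed probability (Thm. 3). The one-run version can be used with Eq. 1 without a factor of $M$.
3. For large spectra filling one interval, one run sees exactly $k$ iterations of the convergence curve and a block sees exactly $2k$. Seeing further takes $n^{1/3-o(1)}$ products. For $s$ clusters, the two limits are sharp up to $s-1$ iterations (Thm. 6).
4. For large spectra filling fixed clusters, we find the best bound that can be certified after $k$ iterations, with its leading constant (Thm. 7). The one-run lower bounds here and in item 3 are for spectra to which $o(n)$ random eigenvalues have been added inside the clusters.

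Random starting vectors give probabilistic bounds for extreme eigenvalues [8, 13] and estimates of spectral gaps [3], and Christoffel functions are a standard tool for locating the support of a measure [14]. Our one-run enclosure combines these ideas. Lower bounds for matrix-vector algorithms are known for worst-case eigenvalue problems and linear systems [7, 19]. We use the block Krylov reduction of [6] and an extension of the Gaussian approximation of Wishart matrices [4, 5]. To our knowledge, the doubling in item 1 and the matching limits in items 3 and 4 are new.

## 2 Certified PCG iteration bound

Let $\sigma=\{\lambda_1,\dots,\lambda_n\}$ be the spectrum of $B$, counted with multiplicity, and let $\mathcal P_d$ be the real polynomials of degree at most $d$. For compact $X\subset[0,\infty)$ and $0<\epsilon<1$, we set

$$\mathcal E_m(X)=\min_{q\in\mathcal P_m,\ q(0)=1}\ \max_X|q|,\qquad m(X,\epsilon)=\inf\{m:\mathcal E_m(X)\le\epsilon\}.$$

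The relative energy error after $m$ PCG iterations is at most $\mathcal E_m(\sigma)$, with equality for some initial error [9]. Hence, $m(\sigma,\epsilon)$ is the largest iteration count over all right-hand sides, and it is the quantity that $m_s$ bounds. We also define

$$\|q\|_\sigma^2=\sum_{i=1}^n q(\lambda_i)^2,\qquad F_m=\min_{q\in\mathcal P_m,\ q(0)=1}\frac{\|q\|_\sigma}{\sqrt n},\qquad K_d(x)=\sup_{q\in\mathcal P_d,\ q(x)\neq0}\frac{q(x)^2}{\|q\|_\sigma^2}.$$

Here, $F_m$ is the relative PCG error when the initial error has equal energy in all eigenvectors, and $1/K_d$ is the Christoffel function of $\sigma$.

Let $a(x)\in\mathbb R^D$ list an orthonormal basis of $\mathcal P_d$ restricted to $\sigma$, so that $D\le d+1$. With $a_i=a(\lambda_i)$ and $\ell_i=|a_i|^2=K_d(\lambda_i)$, we have

$$\sum_i a_ia_i^T=I,\qquad \ell_i\le1,\qquad\sum_i\ell_i=D.\tag{2}$$

Our aim is to compute, from $k\ge1$ iterations, a quadratic form $\mathcal S$ with

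$$c_-\|q\|_\sigma^2\le\mathcal S(q)\le c_+\|q\|_\sigma^2\qquad\text{for all }q\in\mathcal P_d.\tag{3}$$

Throughout, $0<\delta<1$ is a failure probability. In Sects. 2 and 3, $C$ denotes absolute constants. We begin with a single run, whose starting vector is $\mathbf g=M^{-1/2}\mathbf r_0$ for an initial residual $\mathbf r_0$.

**Theorem 1.** *Let $\mathbf g$ be standard Gaussian and $\mathcal S(q)=|q(B)\mathbf g|^2$. With probability at least $1-\delta$, Eq. 3 holds with*

$$d=k,\qquad c_-=\frac{\delta^2}{32(k+1)^2},\qquad c_+=\frac{2(k+1)}{\delta}.$$

*The lower inequality holds with the same probability for every Gaussian $\mathbf g$ with covariance $\succeq I$.*

*Proof.* Let $g_i$ be the coordinates of $\mathbf g$ in an eigenbasis. The matrix of $\mathcal S$ is $\sum_i g_i^2a_ia_i^T$. Its expected trace is $D$, so the upper inequality fails with probability at most $\delta/2$.

Let $t=\delta/(4(k+1))$. Since $g_i$ has variance at least one, $\mathbb P(|g_i|<t)\le t$. The sum of $\ell_i$ over the indices with $|g_i|<t$ therefore has expectation at most $\delta/4$. With probability at least $1-\delta/2$, it is at most $1/2$. By Eq. 2, the other indices then contribute at least $(t^2/2)I=c_-I$. ∎

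To reach degree $2k$, we use two independent standard Gaussian matrices $U,V\in\mathbb R^{n\times w}$. After $k$ iterations on each column, we know $U^TB^{i+j}V=(B^iU)^T(B^jV)$ for $i,j\le k$. Each entry of $U^Tq(B)V$ has mean zero and variance $\|q\|_\sigma^2$. These entries therefore carry information about spectral moments up to order $4k$.

**Theorem 2.** *Let $0<t<1$ and $\mathcal S(q)=w^{-2}\|U^Tq(B)V\|_F^2$. If*

$$w\ge\frac{C}{t\delta}\sqrt{k+w}\,\ln(6kw),$$

*then Eq. 3 holds with $d=2k$ and $c_\pm=1\pm t$, with probability at least $1-\delta$. For fixed $t$ and $\delta$, a width $w=O(\sqrt k\ln(2k))$ suffices, independently of $B$ and $n$.*

*Proof.* We use three standard inequalities.

- Let $X$ be a sum of independent positive semidefinite $D\times D$ matrices $X_j$, and $R=\ln(2D)\,\mathbb E\max_j\|X_j\|$. Then
$$\mathbb E\|X-\mathbb EX\|\le C\big(\sqrt{R\|\mathbb EX\|}+R\big).\tag{4}$$
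This is Rudelson's argument [18]: symmetrize, apply the matrix Khintchine inequality, and use $\sum_jX_j^2\preceq(\max_j\|X_j\|)X$.
- A centered Gaussian $w\times D$ matrix $Z$ satisfies $\mathbb P(\|Z\|\ge x)\le(w+D)e^{-x^2/(2v)}$, where $v=\max(\|\mathbb EZ^TZ\|,\|\mathbb EZZ^T\|)$ [22, Thm. 4.1.1].
- For a fixed matrix $T$, we have $\mathbb E\|TU\|\le\|T\|_F+\sqrt w\,\|T\|$ [10, Prop. 10.1]. The variance of $\|TU\|$ is at most $\|T\|^2$ by the Gaussian Poincaré inequality.

By rotation invariance, we may take $B$ diagonal. Let $u_i\in\mathbb R^w$ be the rows of $U$. Set $\mathcal L=\ln(6kw)$ and $\beta_0=\mathcal L\sqrt{k+w}/w\le1$. The matrix of $\mathcal S$ is

$$S=\frac1{w^2}\sum_{c=1}^wZ_c^TZ_c,\qquad Z_c=\sum_iV_{ic}\,u_ia_i^T,$$

and its conditional mean given $U$ is $H=w^{-1}\sum_{i,c}U_{ic}^2a_ia_i^T$.

For $p=\lceil\mathcal L\rceil$, Eq. 2 gives $\sum_i\ell_i^p\le D$. Hence, $\mathbb E\max_{i,c}U_{ic}^2\ell_i\le2p(wD)^{1/p}\le C\mathcal L$. Since $\mathbb EH=I$, Eq. 4 yields $\mathbb E\|H-I\|\le C\beta_0$.

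Given $U$, the $Z_c$ are independent Gaussian matrices with

$$v=\max\Big(w\|H\|,\ \Big\|\sum_i\ell_iu_iu_i^T\Big\|\Big).$$

The second inequality gives $\mathbb E[\max_c\|Z_c\|^2\mid U]\le C\mathcal Lv$. The third, with $T=\operatorname{diag}(\sqrt{\ell_i})$, gives $\mathbb Ev\le C(k+w)$. We apply Eq. 4 conditionally on $U$ and then the Cauchy–Schwarz inequality to obtain $\mathbb E\|S-H\|\le C\beta_0$. Thus, $\mathbb E\|S-I\|\le C\beta_0$, and Markov's inequality completes the proof. ∎

For either choice of $\mathcal S$, we define the enclosure and the certified iteration bound as

$$\hat\sigma=\{x\ge0:\ c_-q(x)^2\le\mathcal S(q)\text{ for all }q\in\mathcal P_d\},\qquad\hat m=m(\hat\sigma,\epsilon).\tag{5}$$

The bound is infinite as long as $0\in\hat\sigma$.

**Theorem 3.** *Suppose that Eq. 3 holds.*

*(a) We have $\sigma\subset\hat\sigma\subset\{K_d\le c_+/c_-\}$. In particular, PCG needs at most $\hat m$ iterations, for every right-hand side and every $\epsilon$.*

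*(b) For $m\le d$, the minimum of $\mathcal S(q)/n$ over $q\in\mathcal P_m$ with $q(0)=1$ lies in $[c_-F_m^2,\ c_+F_m^2]$.*

*(c) If $\sqrt{nc_+/c_-}\,F_d\le\varrho$ with $0<\varrho<1$, then $\hat m\le d\lceil\ln\epsilon/\ln\varrho\rceil$.*

*Proof.* The first inclusion follows from $c_-q(\lambda_i)^2\le c_-\|q\|_\sigma^2\le\mathcal S(q)$ and uses only the lower inequality in Eq. 3. The second inclusion and (b) are immediate. By (a), the polynomial attaining $F_d$ has modulus at most $\varrho$ on $\hat\sigma$, and its powers give (c). ∎

For one run that has not terminated, Eq. 5 is explicit in terms of Ritz values. Let $q_j$ be the $j$-th residual polynomial, which has $q_j(0)=1$ and the Ritz values of step $j$ as roots. These polynomials are $\mathcal S$-orthogonal, with $\mathcal S(q_j)=\mathbf r_j^TM^{-1}\mathbf r_j$. Therefore,

$$\hat\sigma=\Big\{x\ge0:\ \sum_{j=0}^k\frac{q_j(x)^2}{\mathbf r_j^TM^{-1}\mathbf r_j}\le\frac{32(k+1)^2}{\delta^2}\Big\}.\tag{6}$$

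This is a finite union of intervals. Their endpoints are certified cluster edges, which can also be inserted into a product bound such as $m_s$.

As an example, consider two clusters with bounded edge ratios and overall condition number $\kappa\ge2$. Let $\varrho=\delta^2/(32n^2)$. By [2], $\mathcal E_k(\sigma)\le\varrho^2$ for some $k\le n$ with $k=O(\ln\kappa\,\ln(n/\delta))$. By (c), one run of this length certifies $\hat m=O(\ln\kappa\,\ln(n/(\delta\epsilon)))$, with no prior knowledge of the clusters.

A standard Gaussian $\mathbf g$ requires $\mathbf r_0$ to have covariance $M$, which is inconvenient for Eq. 1. For the validity of Eq. 6, however, any covariance $\succeq M$ suffices. If each element has at most $n_e$ nodes, then $A\preceq n_e\operatorname{diag}(A)$. Moreover, $\mathbf v^TM\mathbf v$ is the smallest sum of energies over all Schwarz decompositions of $\mathbf v$ [21, Lemma 2.5]. Assigning each node to one subdomain gives $M\preceq n_e\operatorname{diag}(A)$. We may thus draw the entries of $\mathbf r_0$ independently with variances $n_eA_{ii}$.

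## 3 Limits of early prediction

A *$(k,b)$-method* is a randomized algorithm that knows $n$ and accesses $B$ through $k$ rounds of matrix-vector products, at most $b$ in total. The vectors of each round may depend on all earlier answers. Any algorithm with $k$ products is a $(k,k)$-method.

A *one-run method* uses only the numbers $\mathbf g^TB^j\mathbf g$, $0\le j\le2k$, for one standard Gaussian $\mathbf g$. These determine all PCG coefficients, residual norms and Ritz values of $k$ iterations.

We test methods on $B_\sigma=O\Lambda O^T$, where $\Lambda=\operatorname{diag}(\sigma)$ and $O$ is a uniformly random orthogonal matrix. Total variation distance is denoted by $d_{TV}$. The first step adapts the reduction of [6] to rounds.

**Lemma 1.** *Let $G\in\mathbb R^{n\times b}$ be standard Gaussian. The output of a $(k,b)$-method on $B_\sigma$ can be generated from $Y_\sigma=(G^T\Lambda^jG)_{0\le j\le2k}$ by a randomized procedure that does not depend on $\sigma$.*

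*Proof.* We sample $O$ only where it is needed. At any time, $O$ is known on a subspace $\mathcal V$, initially $\{0\}$, whose image contains all previous queries and answers. Conditionally on the past, its restriction to $\mathcal V^\perp$ is a uniformly random isometry onto $(O\mathcal V)^\perp$.

In each round, we first process all queries. If a query $x$ is not in $O\mathcal V$, the preimage of its normalized component orthogonal to $O\mathcal V$ is uniform on the unit sphere of $\mathcal V^\perp$. We realize it as the normalized projection of an unused column of $G$, and enlarge $\mathcal V$.

Next, we process the vectors $y=\Lambda O^Tx$. If $y\notin\mathcal V$, the image of its normalized component orthogonal to $\mathcal V$ is uniform on the unit sphere of $(O\mathcal V)^\perp$. We draw it independently and enlarge $\mathcal V$. The answer $Oy$ is then known.

After round $j$, all vectors in $\mathcal V$ are combinations of the columns of $G,\Lambda G,\dots,\Lambda^jG$. We store them by their coefficients. The procedure needs only inner products of such combinations, and $Y_\sigma$ supplies these. ∎

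We next show that $Y_\sigma$ is nearly Gaussian. Its diagonal entries require the following lemma, whose interpolation argument is standard in Stein's method; cf. [16].

**Lemma 2.** *Assume Eq. 2 with $\ell_i\le\theta\le1/2$. Let $g\in\mathbb R^n$ and $\xi\in\mathbb R^D$ be independent standard Gaussians, and $Z=2^{-1/2}\sum_i(g_i^2-1)a_i$. For every orthogonal projector $P$ of rank at most $p$, where $p\ge1$,*

$$d_{TV}\big((Pg,Z),(Pg,\xi)\big)\le CD^2\sqrt{p\theta}\,\ln(1/\theta).$$

*Proof.* We may assume $p\theta\le1/4$ and $\theta\le1/(8(D+2))$, since otherwise the bound is trivial. For $t\in\mathbb R^D$, let

$$Q(t)=\sum_\alpha t_\alpha Q_\alpha=2^{-1/2}\operatorname{diag}(a_i^Tt).$$

Then $Z_\alpha=g^TQ_\alpha g-\operatorname{tr}Q_\alpha$, while $\|Q(t)\|_F^2=|t|^2/2$ and $\|Q(t)\|^2\le\theta|t|^2/2$. With $\Pi=I-P$, set

$$R_\alpha=g^TPQ_\alpha g-\operatorname{tr}PQ_\alpha,\qquad\Gamma_{\alpha\alpha'}=2g^TQ_\alpha\Pi Q_{\alpha'}g.$$

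Gaussian integration by parts in the variable $\Pi g$ gives

$$\mathbb E\big[(Z_\alpha-R_\alpha)\,h(Pg,Z)\big]=\mathbb E\sum_{\alpha'}\Gamma_{\alpha\alpha'}\,\partial_{\alpha'}h(Pg,Z)\tag{7}$$

for bounded $h$ with bounded derivatives in its second argument. From $\operatorname{Var}(g^TXg)\le2\|X\|_F^2$, we get $\mathbb ER_\alpha^2\le p\theta$ and $\operatorname{Var}\Gamma_{\alpha\alpha'}\le2\theta$. The entries of $\mathbb E\Gamma-I$ have modulus at most $p\theta$. Hence,

$$\mathbb E|R|\le\sqrt{Dp\theta},\qquad\mathbb E\|\Gamma-I\|_F\le2D\sqrt{p\theta}.$$

Let $f$ be measurable with $|f|\le1$, and $f_v(x,z)=\mathbb Ef(x,z+\sqrt v\,\xi)$. Its derivatives in $z$ satisfy $|\nabla f_v|\le v^{-1/2}$ and $\|\nabla^2f_v\|_F\le\sqrt2/v$. Put $\varsigma=\theta^{4D}$ and $v=1-u+\varsigma$. By Eq. 7 and the heat equation,

$$\frac d{du}\mathbb Ef_v(Pg,\sqrt u\,Z)=\frac{\mathbb E[R\cdot\nabla f_v]}{2\sqrt u}+\frac12\mathbb E\langle\Gamma-I,\nabla^2f_v\rangle.$$

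Integrating over $0<u<1$ gives

$$d_{TV}\big((Pg,Z+\sqrt\varsigma\,\xi),(Pg,\sqrt{1+\varsigma}\,\xi)\big)\le CD\sqrt{p\theta}\,\ln(1+1/\varsigma),$$

which is of the claimed size.

It remains to remove $\varsigma$. On the Gaussian side, this costs at most $D\theta$. Given $Pg$, the characteristic function of $Z$ at $t$ has modulus at most $\prod_j(1+4\mu_j^2)^{-1/4}$, where the $\mu_j$ are the eigenvalues of $\Pi Q(t)\Pi$. They satisfy

$$\sum_j4\mu_j^2\ge(2-4p\theta)|t|^2\ge|t|^2,\qquad4\mu_j^2\le\frac{|t|^2}{4(D+2)}.$$

By concavity of $\ln(1+x)$, the modulus is at most $(1+|t|^2/(4(D+2)))^{-(D+2)}$. We apply Fourier inversion, using $1-e^{-\varsigma|t|^2/2}\le\varsigma|t|^2/2$ and $\int_{\mathbb R^D}(1+|y|^2)^{-D}dy\le\pi^D$. It follows that the conditional densities of $Z$ and $Z+\sqrt\varsigma\,\xi$ differ by at most $\varsigma\theta^{-D/2-1}$.

The cube $[-\theta^{-1/2},\theta^{-1/2}]^D$ has volume at most $\theta^{-D}$. By Chebyshev's inequality, $Z$ lies outside it with probability at most $D\theta$. Removing $\varsigma$ therefore costs at most $\theta+D\theta$. ∎

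We can now compare two spectra whose moments nearly agree up to order $4k$.

**Theorem 4.** *Let $\sigma$ have more than $2k$ distinct values. Let $X\subset(0,\infty)$ be a compact set containing $\sigma$ on which $K_{2k}\le\theta\le1/2$. Suppose that $\sigma'\subset X$ has $n$ elements and that*

$$\sum_{\lambda\in\sigma'}q(\lambda)-\sum_{\lambda\in\sigma}q(\lambda)=\int q\,d\nu\qquad\text{for all }q\in\mathcal P_{4k},$$

*where $\nu$ is a signed measure on $X$ with $|\nu|(X)\le r$. Then the outputs of any $(k,b)$-method on $B_\sigma$ and $B_{\sigma'}$ have total variation distance at most*

$$C\big(k^3\ln(1/\theta)+r\big)\sqrt{b^3\theta}.\tag{8}$$

*Proof.* By Lemma 1, it suffices to compare $Y_\sigma$ with $Y_{\sigma'}$. We may assume that Eq. 8 is less than one. In the basis $a$, with $D=2k+1$, the data $Y_\sigma$ consist of the vectors

$$Y_{cc'}=\sum_iG_{ic}G_{ic'}a_i,\qquad1\le c\le c'\le b.$$

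We first treat the diagonal vectors. Fix $c$ and condition on the other columns of $G$. The vectors $Y_{cc'}$ and $Y_{c'c}$ with $c'\ne c$ depend on column $c$ only through a projection of rank at most $bD$. By Lemma 2, we can replace $Y_{cc}$ by an independent $\mathcal N(\sum_ia_i,2I)$ vector. Doing so for each $c$ in turn costs at most $CD^{5/2}\sqrt{b^3\theta}\ln(1/\theta)$.

For the remaining vectors, we use the entropy chain rule, as in [5]. Given the first $c-1$ columns, the group $(Y_{c'c})_{c'<c}$ is a centered Gaussian. Its covariance $\Sigma_c$ is a principal submatrix of $\Sigma=\sum_iG_iG_i^T\otimes a_ia_i^T$, where $G_i\in\mathbb R^b$ is row $i$ of $G$. We have

$$\mathbb E\|\Sigma-I\|_F^2=b(b+1)\sum_i\ell_i^2\le2b^2D\theta.$$

Replace group $c$ by an independent standard Gaussian whenever $\|\Sigma_c-I\|_F>1/2$. With probability at least $1-8b^2D\theta$, no group is replaced. For $\|T-I\|\le1/2$, relative entropy satisfies

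$$\mathrm{KL}\big(\mathcal N(y,T)\,\|\,\mathcal N(0,I)\big)\le\tfrac12\big(|y|^2+\|T-I\|_F^2\big).\tag{9}$$

By the chain rule and convexity, the modified groups have joint relative entropy at most $b^3D\theta$ with respect to a standard Gaussian. Pinsker's inequality now shows that $Y_\sigma$ is within $Ck^3\sqrt{b^3\theta}\ln(1/\theta)$ of the Gaussian with the same mean and covariance.

For $\sigma'$, the matrix $T=\sum_{\lambda\in\sigma'}a(\lambda)a(\lambda)^T=I+\int aa^Td\nu$ satisfies $\|T-I\|_F\le r\theta\le1/2$. The function $K_{2k}$ of $\sigma'$ is thus at most $2\theta$ on $X$, and the same approximation applies to $Y_{\sigma'}$.

In the basis $a$, the Gaussian for $\sigma'$ has independent blocks. Their covariance is $T$ off the diagonal and $2T$ on it, and the diagonal means are shifted by $\int a\,d\nu$, which has norm at most $r\sqrt\theta$. By Eq. 9 and Pinsker's inequality, the two Gaussians are within $br\sqrt\theta$ of each other. ∎

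For one run, a small uncertainty about the spectrum hides more. Let $E\subset(0,\infty)$ be a finite union of compact intervals of positive length. Choose $\zeta_0,\dots,\zeta_{2k}\in E$ to maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials then satisfy $|L_j|\le1$ on $E$.

For even $N\ge4k+2$, choose $(n_0,\dots,n_{2k})$ uniformly among the tuples of positive integers with sum $N/2$. Let $\omega_N$ be the random multiset with $2n_j$ copies of each $\zeta_j$.

**Theorem 5.** *Let $\sigma=\{\lambda_i\}$ and $\sigma'=\{\lambda_i'\}$ have $n$ elements each, and set*

$$z_j=\sum_ig_i^2\big(L_j(\lambda_i')-L_j(\lambda_i)\big)$$

*with independent standard Gaussians $g_i$. The outputs of any one-run method on the spectra $\sigma\cup\omega_N$ and $\sigma'\cup\omega_N$ have total variation distance at most $k\,\mathbb E\|z\|_1/(N-2)$.*

*Proof.* In the Lagrange basis, the data for $\sigma\cup\omega_N$ are $\chi_j+\sum_ig_i^2L_j(\lambda_i)$. Given the $n_j$, the $\chi_j$ are independent chi-square variables with $2n_j$ degrees of freedom.

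Average their joint density over the $n_j$. By the multinomial theorem, the result depends only on $W=\sum_j\chi_j$. Hence, given $W$, the vector $\chi$ is uniform on the $2k$-dimensional simplex $\{\chi\ge0,\ \sum_j\chi_j=W\}$.

Passing to $\sigma'$ shifts the data by $z$, and $\sum_jz_j=0$ because $\sum_jL_j=1$. The simplex and its shift overlap in a fraction

$$\big(1-\|z\|_1/(2W)\big)_+^{2k}\ge1-k\|z\|_1/W$$

of their volume. Finally, $W$ is independent of the $g_i$ and is chi-square with $N$ degrees of freedom, so $\mathbb E[1/W]=1/(N-2)$. ∎

## 4 Sharp thresholds for multi-cluster spectra

Let $E\subset(0,\infty)$ be a fixed union of $s$ disjoint compact intervals of positive length. We consider spectra $\sigma\subset E$ with $n\to\infty$ that *fill* $E$. By this we mean that, for fixed $c,\beta>0$, every interval $J\subset E$ of length $|J|\ge n^{-c}$ contains at least $cn|J|^\beta$ eigenvalues. Constants may now depend on $E$, $c$ and $\beta$.

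By the Markov inequality for derivatives, every $q\in\mathcal P_d$ satisfies $|q|\ge\frac12\max_E|q|$ on a subinterval of $E$ whose length is of order $d^{-2}$. For $1\le d=n^{o(1)}$ and large $n$, it follows that

$$\max_\sigma|q|\ge\tfrac12\max_E|q|,\qquad\frac{n}{Cd^{2\beta}}\max_E|q|^2\le\|q\|_\sigma^2\le n\max_E|q|^2.\tag{10}$$

In particular, $K_d\le Cd^{2\beta}/n$ on $E$.

We first determine how much of the convergence curve is visible after $k$ iterations. A method *determines* a quantity if it computes it up to a factor tending to one in probability. It *cannot distinguish* two inputs if the total variation distance of its outputs tends to zero.

**Theorem 6.** *Let $\sigma$ fill $E$, fix $k\ge1$ and $\eta>0$, and let $n\to\infty$.*

*(a) One run determines $F_m$ for all $m\le k$. There are $\sigma'\subset E$ and $N=o(n)$ such that one-run methods cannot distinguish $\sigma\cup\omega_N$ from $\sigma'\cup\omega_N$. Yet $F_{k+s}$ is bounded away from zero for the first spectrum and tends to zero for the second.*

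*(b) If $b\to\infty$, a $(k,b)$-method determines $F_m$ for all $m\le2k$. If $b\le n^{1/3-\eta}$, there is $\sigma'\subset E$ such that $(k,b)$-methods cannot distinguish $B_\sigma$ from $B_{\sigma'}$, although PCG terminates on $B_{\sigma'}$ within $2k+s$ iterations.*

*(c) If $b/n^{1/3}\to\infty$, a $(k,b)$-method determines $F_m$ for all $m\le3k$.*

*Proof.* The positive statement in (a) follows from Thm. 3(b) and

$$\mathbb E\Big\|\sum_i(g_i^2-1)a_ia_i^T\Big\|_F^2=2\sum_i\ell_i^2\to0.$$

The one in (b) follows from Thms. 2 and 3(b).

For the negative statements, we use a classical quadrature construction. Among the positive measures on $E$ that share the moments of $\sum_i\delta_{\lambda_i}$ up to order $2d$, take one that maximizes the moment of order $2d+1$. Its moment vector lies on the boundary of the moment cone. A supporting hyperplane gives a nonzero polynomial of degree at most $2d+1$ that is nonnegative on $E$ and vanishes on the support.

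Zeros in the interior of $E$ are at least double, and $E$ has $2s$ endpoints. The measure therefore has at most $d+s$ atoms. We round its weights up or down to integers with sum $n$ and use them as the multiplicities of $\sigma'$. The rounding errors form a signed measure of total mass at most $d+s$ in absolute value.

For (b), take $d=2k$. Then $\sigma'$ has at most $2k+s$ distinct values. Thm. 4 applies with $X=E$, $\theta=O(1/n)$ and $r=2k+s$, and Eq. 8 tends to zero.

For (a), take $d=k$ and $N\sim n^{3/4}$. Each $z_j$ in Thm. 5 has mean $O(1)$ and variance at most $8n$, so the distance tends to zero. The polynomial with $q(0)=1$ and simple roots at the values of $\sigma'$ is bounded on $E$, uniformly in $n$. This gives $F_{k+s}^2=O(N/n)$ for $\sigma'\cup\omega_N$. For $\sigma\cup\omega_N$, Eq. 10 bounds $F_{k+s}$ from below.

For (c), we use the cycle estimator of [12, 15]. Take three independent Gaussian blocks $G^{(l)}$ of width $w=\lfloor b/(3k)\rfloor$, and let $W_l=G^{(l)}G^{(l)T}/w$. For $j_1,j_2,j_3\le2k$, the number

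$$\operatorname{tr}\big(W_1B^{j_1}W_2B^{j_2}W_3B^{j_3}\big)$$

is computable after $k$ rounds and has mean $\operatorname{tr}B^{j_1+j_2+j_3}$. For fixed matrices $T,T'$,

$$\mathbb E\big(\operatorname{tr}(W_l-I)T\big)^2\le\tfrac2w\|T\|_F^2,\qquad\mathbb E\|T(W_l-I)T'\|_F^2\le\tfrac2w\|T\|_F^2\|T'\|_F^2.$$

After expanding $W_l=I+(W_l-I)$, a term with $p\in\{1,2,3\}$ centered factors has second moment $O((n/w)^p)=o(n^2)$. All moments up to order $6k$ are thus known up to $o(n)$. By Eq. 10, this determines $\|\cdot\|_\sigma^2$ uniformly on $\mathcal P_{3k}$. ∎

Upper bounds on the iteration count can reach beyond iteration $2k$. We call a method *reliable* if, for every SPD matrix, its output is smaller than $m(\sigma,\epsilon)$ with probability at most $\delta$. Both versions of Eq. 5 are reliable.

To describe the best reliable bound, let $\phi_E$ be the Green function of $\mathbb C\setminus E$ with pole at infinity, extended by zero to $E$. Let $\Psi_d(x)$ be the largest value of $|q(x)|$ over $q\in\mathcal P_d$ with $\max_E|q|\le1$. The Bernstein–Walsh theory [17, Ch. 5] gives

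$$\Psi_d\le e^{d\phi_E},\qquad d^{-1}\ln\Psi_d\to\phi_E\quad\text{locally uniformly}.\tag{11}$$

Since $\mathcal E_m(E)=1/\Psi_m(0)$, we obtain

$$m(E,\epsilon)\ge\frac{\ln(1/\epsilon)}{\phi_E(0)},\qquad m(E,\epsilon)\sim\frac{\ln(1/\epsilon)}{\phi_E(0)}\quad(\epsilon\to0).\tag{12}$$

By Eq. 10, $m(\sigma,\epsilon)$ has the same asymptotics when $\ln(1/\epsilon)=n^{o(1)}$. Finally, we define the widened clusters and, for $0<\gamma<\phi_E(0)$, their iteration count

$$E_\gamma=\{x\in\mathbb R:\phi_E(x)\le\gamma\},\qquad m_\gamma=\frac{\ln(1/\epsilon)}{\phi_{E_\gamma}(0)}.$$

**Theorem 7.** *Let $\sigma$ fill $E$, and fix $\delta$ and $\gamma>0$. Let $n\to\infty$ and $\epsilon\to0$ with $\ln(1/\epsilon)=n^{o(1)}$. Consider either*

- *$(k,b)$-methods with $k\sim\ln n/(4\gamma)$ and $b=n^{o(1)}$, applied to $B_\sigma$, or*
- *one-run methods with $k\sim\ln n/(2\gamma)$, applied to the spectrum $\sigma\cup\omega_N$ with $N\sim n/\ln n$.*

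*Then the following hold.*

*(a) If $\gamma<\phi_E(0)$, the bound in Eq. 5 satisfies $\hat m\le(1+o(1))m_\gamma$ with probability at least $1-\delta$. Here, $\mathcal S$ is taken from Thm. 2 with $t=1/2$ or from Thm. 1, respectively. This statement holds for every spectrum in $E$ with $n(1+o(1))$ elements.*

*(b) If $\gamma<\phi_E(0)$, every reliable method returns at least $(1-o(1))m_\gamma$ with probability at least $1-\delta-o(1)$.*

*(c) If $\gamma>\phi_E(0)$, there is $\eta>0$ such that every reliable method returns at least $n^\eta$ with probability at least $1-\delta-o(1)$, although the true count is $n^{o(1)}$.*

*Proof.* We first check that $\phi_{E_\gamma}(0)$ is continuous for $0<\gamma<\phi_E(0)$. Up to a constant, $\phi_E$ is a logarithmic potential, so it is strictly concave on each component of $\mathbb R\setminus E$. Hence, $E_\gamma$ is a union of at most $s$ intervals in $(0,\infty)$, each containing a cluster, and it varies continuously in Hausdorff distance. For $\gamma'<\gamma''$, the maximum principle gives

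$$0\le\phi_{E_{\gamma'}}-\phi_{E_{\gamma''}}\le\max_{E_{\gamma''}}\phi_{E_{\gamma'}}.$$

Comparison with the Green function of a single interval bounds the right side by a constant times the square root of the Hausdorff distance. This proves continuity.

Let $d=2k$ in the first setting and $d=k$ in the second. In both, $d\sim\ln n/(2\gamma)$ and $c_+/c_-=n^{o(1)}$.

For (a), Thm. 3(a) and the last inequality in Eq. 10 give $\Psi_d^2\le n^{1+o(1)}$ on $\hat\sigma$. Thus, $d^{-1}\ln\Psi_d\le\gamma+o(1)$ there. The sets $\hat\sigma$ are uniformly bounded, because $\Psi_d(x)\ge(x/\max E)^d$. By Eq. 11, $\hat\sigma\subset E_{\gamma''}$ for every fixed $\gamma''>\gamma$ and large $n$. We apply Eq. 12 to $E_{\gamma''}$ and let $\gamma''\downarrow\gamma$.

For (b) and (c), fix $0<\gamma'<\gamma$ and $0<\eta<(1-\gamma'/\gamma)/2$. Let $X$ be compact with $E\subset X\subset E_{\gamma'}\cap(0,\infty)$, and let $m\le n^\eta$ satisfy $\mathcal E_m(X)>\epsilon$. We claim that every reliable method returns more than $m$ with probability at least $1-\delta-o(1)$.

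By the alternation theorem, some $m+1$ points of $X$ have the same value of $\mathcal E_m$ as $X$. Let $\sigma'$ be obtained by moving $m+1$ eigenvalues of $\sigma$ to these points. Every spectrum containing $\sigma'$ has iteration count larger than $m$. On such a spectrum, a reliable method returns at most $m$ with probability at most $\delta$. It remains to show that the method cannot detect the move.

In the first setting, Eqs. 10 and 11 give $K_{2k}\le\theta=n^{\gamma'/\gamma-1+o(1)}$ on $X$. Thm. 4 applies with $r=2(m+1)$, and Eq. 8 tends to zero. In the second setting, $|L_j|\le e^{2k\gamma'}=n^{\gamma'/\gamma+o(1)}$ on $X$. The bound of Thm. 5 is then at most $n^{\eta+\gamma'/\gamma-1+o(1)}$, which also tends to zero. This proves the claim.

For (b), take $X=E_{\gamma'}$ and $m=\lceil m_{\gamma'}\rceil-1$, which is admissible by Eq. 12. Then let $\gamma'\uparrow\gamma$. For (c), choose $\phi_E(0)<\gamma'<\gamma$, so that $E_{\gamma'}\supset[0,\min E]$. Take $m=\lfloor n^\eta\rfloor$ and $X=E\cup[x_0,\min E]$, with $x_0>0$ so small that $\mathcal E_m(X)>\epsilon$. ∎

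The transition occurs at $\gamma=\phi_E(0)$. By Eq. 12, the corresponding iteration $k_*$ satisfies

$$\frac{k_*}{m(\sigma,\epsilon)}\sim\frac{\ln n}{2\ln(1/\epsilon)}\quad\text{for one run},\qquad\frac{k_*}{m(\sigma,\epsilon)}\sim\frac{\ln n}{4\ln(1/\epsilon)}\quad\text{in general}.\tag{13}$$

These fractions do not depend on the number, position or width of the clusters. The maximum principle gives $\phi_{E_\gamma}\ge\phi_E-\gamma$. After $\tau k_*$ iterations with $\tau>1$, the certified bound therefore exceeds the true count by a factor of at most $\tau/(\tau-1)+o(1)$. Since any algorithm with $k$ products is a $(k,k)$-method, the total work needed to obtain a useful bound from Eq. 6 is asymptotically within a factor of two of the optimum.

## 5 Comparison with published experiments

We report no new computations. Instead, we compare the one-run fraction in Eq. 13 with [20, Table 1], where $\epsilon=10^{-8}$ and $n\approx(16/H)^2$ for subdomain size $H$. The table lists the fraction of the run after which $m_s$ was evaluated. An asterisk marks an estimate that fell below the actual count.

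| $H$ | Eq. 13, one run | AMS | GDSW | RGDSW |
|---|---|---|---|---|
| 1/4 | 0.23 | 0.49 | 0.45 | 0.44 |
| 1/16 | 0.30 | 0.34 | 0.22\* | 0.17 |
| 1/64 | 0.38 | 0.29 | 0.20\* | 0.04\* |

All three underestimates were computed before the threshold. For GDSW with $H=1/64$, the later evaluation reported in [20] takes place at a fraction of 0.46 and is a valid bound. This agreement is only an illustration. Those runs were carried out in floating-point arithmetic, were not designed as Gaussian probes, and are too small for Eq. 8 to be informative.

## 6 Conclusion

We turned the early estimation of PCG iteration counts into a bound that holds with prescribed probability for every SPD system. For the 2-OAS preconditioner, it requires one random right-hand side and the usual PCG coefficients. A small block of isotropic Gaussian vectors reveals twice as many iterations as it performs. For large spectra filling fixed clusters, we identified the earliest useful time for certification and the best bound attainable afterwards.

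The lower bounds concern black-box access to the preconditioned matrix and do not restrict estimates that use the coefficient or the mesh. It remains open how small the block in Thm. 2 can be, and how Eq. 6 should be widened to account for rounding errors.
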